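# Turning Points Limit the Accuracy of Linear and Nonlinear Event-Triggered Extended State Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare linear and homogeneous extended state observers that receive the same event-triggered samples, and ask whether the event-generator saves transmissions. The plant is a chain of $n\ge2$ integrators whose total disturbance is an Itô process and whose output has only nondegenerate turning points. The observers hold the last sample, which is sent by a threshold rule with dwell time proportional to the threshold. Their coefficients satisfy a stability condition that can be met for every homogeneity exponent from the linear case to the sliding-mode case. On a finite window and in a range of gains, we find the almost sure asymptotics of the integrated squared error: one term is a quadratic variation, and the other counts the turning points. If the window contains a turning point and the noise is active, the least disturbance estimation error over all gains is of exact order $N^{-1/n}$ for $N$ transmissions, whatever the exponent. For $n\ge3$ we find the constant. The same linear observer with periodic samples attains the smaller order $N^{-4/(2n+3)}$.

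**Index Terms.** Stochastic systems, extended state observer, event-triggering mechanism, homogeneity, dither, lower bounds.

## I. Introduction

The extended state observer (ESO) is the part of active disturbance rejection control [1] that reconstructs the state and the total disturbance from the output. When the output is sent over a network, it is common to transmit a sample only after the output has moved by a threshold $\delta$, and to let the ESO hold that sample. Such an ESO was analyzed for deterministic plants in [2].

Wu, Deng, Zhou and Zhao [3] treated stochastic plants, with both a linear ESO and a homogeneous one. For the linear ESO with gain $r$, they take $\delta$ of order $r^{-(n+1/2)}$ and bound the mean square disturbance error by $O(1/r)$. With $N\asymp1/\delta$ transmissions, this is $O(N^{-2/(2n+1)})$. They conclude that the homogeneous ESO is more accurate but triggers more often. However, the two observers are given different thresholds, and the theoretical comparison is between upper bounds.

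This leaves a basic question. *Which observer is more accurate on the same samples, and does either do better than it would with a clock in place of the event-generator?*

The analysis in [3], like the accuracy theory of high-gain and sliding-mode differentiators [4], [5], uses only the size of the measurement error. The answer depends on its shape. The hold error is a fast sawtooth, and this has two effects. First, it acts as a dither that smooths the homogeneous injections. The smoothed observer turns out to have exactly the Hurwitz polynomial of the linear ESO, up to a change of gain. Second, the mean of the sawtooth jumps by $\delta$ whenever the output reverses direction, and the observer differentiates this jump $n$ times. Under periodic sampling the mean is proportional to $\dot y$ and has no jump.

Smoothing by an externally added dither is classical [6], [7], and differentiation under noise with small averages is studied in [8]. We use both ideas, for a dither that the sampler itself creates and that stalls at every turning point. Event triggering beats periodic sampling in the scalar problem of [9]. It is known to lose in large consensus networks [10], and to give no improvement in an $\ell_2$-gain setting [11]. Here it loses in the exponent, with one sensor and a perfect channel. Observers that predict or discretize between samples [12], [13] do not feed a held value to the injection, and our lower bounds do not apply to them.

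Under Assumptions (A1)–(A3) below, the contributions are as follows.

a) We obtain an almost sure two-term formula for the integrated squared errors of the observers of [3], in a range of gains.

b) On a noisy window containing a turning point, we prove matching upper and lower bounds of order $N^{-1/n}$ for the disturbance error over all gains. For $n\ge3$ we find the constant. Homogeneity does not change the order.

c) We prove that periodic sampling attains order $N^{-4/(2n+3)}$, which is smaller for every $n\ge2$.

Section II formulates the problem, Section III states the results, Section IV gives examples, and Section V concludes. The proofs are in Appendices A–D.

## II. Problem formulation and preliminaries

Write $\langle v\rangle^\alpha=|v|^\alpha\operatorname{sign}v$. For $\alpha=0$ this is the set-valued sign, equal to $[-1,1]$ at zero. The vectors $\mathbf e_i$ form the standard basis of $\mathbb R^{n+1}$, and $A$ is the shift $(Az)_i=z_{i+1}$, with $z_{n+2}=0$. The norm $\|\cdot\|_2$ is the $L^2$ norm. Positive constants $c,C$ may depend on the sample path and on fixed data, but not on the threshold, the gain or the sampling period.

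The following lemma is the only probabilistic input to the theorems. Limits of type (1) are known, see [14]; a proof is included in Appendix A.

**Lemma II.1.** *Let $dX=b\,dt+\sigma\,dB$ be a scalar Itô process whose coefficients have locally bounded paths, and put $X(t)=X(0)$ for $t<0$. Almost surely, the following statements hold for every bounded interval $I'\subset[0,\infty)$ and every $\gamma\in(0,1/2)$.*

*(i) $X$ is $\gamma$-Hölder on $I'$, and*
$$\lim_{h\downarrow0}\frac1h\int_{I'}(X(t)-X(t-h))^2dt=\int_{I'}\|\sigma\|^2dt.\tag{1}$$

*(ii) Let $K\in C^1[0,\infty)$, with $K$ and $K'$ exponentially decaying. Define $X_{K,\omega}(t)=\int_0^tK(\omega(t-t'))\,dX(t')$ by integration by parts. Then*
$$\lim_{\omega\to\infty}\omega\int_{I'}X_{K,\omega}^2dt=\|K\|_2^2\int_{I'}\|\sigma\|^2dt.\tag{2}$$
*On $I'$, the function $X_{K,\omega}$ is $O(\omega^{-\gamma})$ and is $\gamma$-Hölder uniformly in $\omega$.*

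Let $n\ge2$. The plant is
$$\dot x_i=x_{i+1}\ \ (i<n),\qquad \dot x_n=x_{n+1}+u,\qquad y=x_1,\tag{3}$$
where $u$ is known and $X:=x_{n+1}$ is the total disturbance. Fix a window $I=[T_0,T]$ with $0<T_0<T$. For an estimate $\hat x$, put
$$\tilde x_i=x_i-\hat x_i,\qquad E_i=\int_I\tilde x_i^2\,dt .$$

## III. Event-triggered ESOs on common samples and main results

Fix $\nu\in[\frac n{n+1},1]$, and put $d=1-\nu$ and $w_i=1-(i-1)d$. Let $\bar y(t)=y(t_k)$ on $[t_k,t_{k+1})$. The ESO is
$$\dot{\hat x}_i=\hat x_{i+1}+a_ir^{i-n}\langle r^n(\bar y-\hat x_1)\rangle^{w_{i+1}}+u\,\mathbb I_{\{i=n\}},\qquad 1\le i\le n+1,\tag{4}$$
with $\hat x_{n+2}=0$ and a fixed initial state. For $\nu=1$ and $\nu<1$, these are the linear and nonlinear ESOs of [3]. The endpoint $\nu=\frac n{n+1}$ is Levant's differentiator [5]. Solutions need not be unique, and our statements hold for all of them.

The event-triggering mechanism (ETM) is that of [3], with the threshold treated as a free parameter:
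$$t_1=0,\qquad t_{k+1}=\inf\{t\ge t_k+\epsilon\delta:\ |y(t)-y(t_k)|\ge\delta\}.\tag{5}$$
The number $\epsilon\ge0$ stays fixed as $\delta\to0$.

Let $a=(a_1,\dots,a_{n+1})^\top$ and $G=A-a\mathbf e_1^\top$. Define
$$\psi_\alpha(v)=\frac12\int_{-1}^1\langle v+v'\rangle^\alpha dv',\qquad g_i(v)=a_i\langle v\rangle^{w_{i+1}},\qquad \bar g_i(v)=a_i\psi_{w_{i+1}}(v).$$
Then $\psi_\alpha'(v)=\frac12(\langle v+1\rangle^\alpha-\langle v-1\rangle^\alpha)$. For $0\le\alpha\le1$, the function $\psi_\alpha$ is therefore odd, nondecreasing, Lipschitz, concave on $[0,\infty)$, and smooth near zero, with $\psi_\alpha'(0)=1$. The nominal and dithered error systems are
$$\text{(a)}\ \ \phi'=A\phi-g(\phi_1),\qquad\qquad\text{(b)}\ \ \phi'=A\phi-\bar g(\phi_1).\tag{6}$$
The linearization of (6b) at the origin is $G$ for every $\nu$.

**Assumption (A1).** $X$ is an Itô process as in Lemma II.1, and $u$ has continuous paths.

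**Assumption (A2).** Almost surely, $\dot y$ and $\ddot y$ have no common zero in $I$, and $\dot y(T_0)\dot y(T)\ne0$.

**Assumption (A3).** $G$ is Hurwitz, and the origin is globally asymptotically stable for both systems in (6).

The plants of [3] with continuous input satisfy (A1), by Itô's formula. No moment bounds are needed here. Assumption (A2) is verified in Section IV for the example of [3]. The next lemma shows that (A3) can always be met.

**Lemma III.1.** *(i) If $G$ is Hurwitz, then (A3) holds for $\nu=1$ and for all $\nu<1$ sufficiently close to $1$.*

*(ii) For every $\nu\in[\frac n{n+1},1]$, there are coefficients $a$ for which (A3) holds.*

Let $Z$ be the finite set of zeros of $\dot y$ in $I$, called turning points, and let $|Z|$ be their number. Put
$$\Lambda(t)=\max\{1,\epsilon|\dot y(t)|\},\qquad \omega=r\,(r^n\delta/2)^{-d}.$$
Thus $\omega=r$ for the linear ESO. Let $\phi$ solve (6b) with $\phi(0)=2\mathbf e_1$. For $2\le i\le n+1$, define
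$$\Gamma_i=\int_0^\infty(e^{Gs}\mathbf e_{n+1})_i^2ds,\qquad J_i=\frac14\int_0^\infty\phi_i^2ds,\qquad S_i=\int_I\Lambda^{(2n+3-2i)d}\|\sigma\|^2dt.\tag{7}$$
Under (A3), $\Gamma_i$ and $J_i$ are finite and positive. We omit the index when $i=n+1$.

**Theorem III.1.** *Suppose that (A1)–(A3) hold, and fix $\gamma_0>\frac2{2n+1}$. Almost surely, for all gains $r=r(\delta)$ with $\omega\ge\delta^{-\gamma_0}$ and $\omega\sqrt\delta\to0$ as $\delta\to0$,*
$$E_i=(\Gamma_iS_i+o(1))\,\omega^{-(2n+3-2i)}+(|Z|J_i+o(1))\,\delta^2\omega^{2i-3},\qquad 2\le i\le n+1.\tag{8}$$
*If $\omega\sqrt\delta$ is only assumed to be bounded, then*
$$E_i\le C\big(\omega^{-(2n+3-2i)}+\delta^2\omega^{2i-3}\big)\quad\text{for small }\delta.\tag{9}$$

*Proof.* See Appendix B. ∎

Let $N_\delta$ be the number of events in $I$. Put $\Sigma=\int_I\|\sigma\|^2dt$ and $\Omega_0=\{|Z|\ge1,\ \Sigma>0\}$. The best disturbance error on the samples (5) is
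$$\mathcal E(\delta)=\inf_{r>0}E_{n+1}.$$
The infimum is taken path by path, so the gain may be chosen in hindsight.

**Theorem III.2.** *Suppose that (A1)–(A3) hold. Almost surely on $\Omega_0$, the following statements hold as $\delta\to0$.*

*(i) $\delta N_\delta\to\int_I|\dot y|/\Lambda\,dt>0$, and*
$$\mathcal E(\delta)\asymp\delta^{1/n}\asymp N_\delta^{-1/n}.$$
*This order is attained by the tuning $\delta=\theta r^{-n}$, for every fixed $\theta>0$.*

*(ii) If $n\ge3$, then*
$$\delta^{-1/n}\mathcal E(\delta)\to C_*:=2n\Big(\frac{\Gamma S}{2n-1}\Big)^{1-\frac1{2n}}(|Z|J)^{\frac1{2n}}.\tag{10}$$

*(iii) For $\nu=1$, the lower bound $E_{n+1}\ge c\,\delta^{1/n}$ holds uniformly over all initial states and all real gain vectors $(l_i)$ in place of $(a_ir^i)$.*

*Proof.* See Appendix C. ∎

**Remark III.1.** The order-optimal threshold $\theta r^{-n}$ is the same for every $\nu$. For the linear ESO, it gives $E_i=O(r^{-(2n+3-2i)})$ with a factor of order $\sqrt r$ fewer events than the threshold of [3]. Our criterion is integrated and pathwise, whereas the mean square bound of [3] is pointwise in time.

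**Remark III.2.** Homogeneity affects only the constant, and it can make the constant worse. For $\nu=1$, the constant $C_*$ does not depend on $\epsilon$. For $\nu<1$, it tends to infinity with $\epsilon$, through $S$. So for $n\ge3$ and a long enough dwell time, the optimally tuned linear ESO is strictly more accurate on the same samples.

We now replace the event-generator by a clock.

**Theorem III.3.** *Suppose that (A1) holds, $\nu=1$, and $G$ is Hurwitz. Let $t_k=(k-1)\tau$ and $r=\theta\tau^{-4/(2n+3)}$, with $\theta>0$ fixed. Almost surely,*
$$\lim_{\tau\to0}r\,E_{n+1}=\Gamma\Sigma+\frac{a_{n+1}^2\theta^{2n+3}}{720}\int_I\dot y^2dt.\tag{11}$$
*In particular, $N$ periodic transmissions give $E_{n+1}=O(N^{-4/(2n+3)})$.*

*Proof.* See Appendix D. ∎

**Remark III.3.** Under (A1)–(A3) and on $\Omega_0$, reaching a small error $E$ with (4)–(5) requires order $E^{-n}$ transmissions, whatever the gain and the exponent $\nu$. The periodic linear ESO needs only $O(E^{-(2n+3)/4})$. The ratio is at least of order $E^{-(2n-3)/4}$, which diverges as $E\to0$.

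## IV. Examples

The second-order example of [3] has a deterministic continuous input and a disturbance of the form
$$X=f_0(x)+b_6\cos(b_7t+b_8B_1(t))+b_9v_2(t),\qquad b_9\neq0.$$
Here $f_0$ is smooth, and $v_2$ is an Ornstein–Uhlenbeck process driven by a Brownian motion independent of $B_1$. Clearly (A1) holds and $\Sigma>0$.

To check (A2), condition on $B_1$. The process $f_0(x)+b_9v_2$ has continuous drift and a constant nonzero diffusion coefficient. Its law is therefore absolutely continuous with respect to that of a scaled Brownian motion [15, Theorem 7.4]. Under the latter law, $\dot y$ is a $C^1$ Gaussian process whose variance is bounded below on $I$. Bulinskaya's lemma [16, Proposition 1.20] says that a $C^1$ process whose one-dimensional densities are uniformly bounded almost surely has no degenerate zero. This gives (A2).

For this plant, the linear bound of [3] is $O(N^{-2/5})$. On a window where the output turns, the best event-triggered error under (A3) is of order $N^{-1/2}$, while periodic sampling gives $O(N^{-4/7})$.

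For an explicit instance of (8), take $n=3$, $\nu=1$ and $a=(4,6,4,1)^\top$. Then
$$\Gamma=\int_0^\infty e^{-2s}\Big(1+s+\frac{s^2}2+\frac{s^3}6\Big)^2ds=\frac{93}{32},\qquad J=\frac1{2\pi}\int_{\mathbb R}\frac{v^4\,dv}{(1+v^2)^4}=\frac1{32}.$$
On $\Omega_0$ and in the range of (8), this gives $E_4\sim\frac{93}{32}\Sigma r^{-1}+\frac1{32}|Z|\delta^2r^5$.

## V. Concluding remarks

For ESOs that hold threshold-triggered samples, the leading cost of triggering near the optimal gain is paid at the turning points of the output. Under our assumptions, this fixes the same accuracy exponent for linear and homogeneous observers, and periodic sampling has a better one. The results are asymptotic and assume noise-free samples. We have not treated $n=1$, the sharp constant for $n=2$, or dwell times much longer than the threshold.

## APPENDIX A: Proofs of Lemmas II.1 and III.1

**Proof of Lemma II.1.** By truncation, we may assume that $b$ and $\sigma$ are bounded. Hölder continuity follows from Kolmogorov's criterion. The drift changes increments by $O(h)$, so for (1) we may take $b=0$. Put $\sigma=0$ at negative times, and let
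$$Y_h(t)=(X(t)-X(t-h))^2-\int_{t-h}^t\|\sigma\|^2dt'.$$
This variable has second moment $O(h^2)$ and conditional mean zero given $\mathcal F_{t-h}$. Values at times more than $h$ apart are therefore orthogonal, and $\mathbb E(h^{-1}\int_{I'}Y_h)^2\le Ch$. The Borel–Cantelli lemma gives (1) along $h_k=k^{-2}$.

For $h\in[h_{k+1},h_k]$ we have $h_k-h=O(h^{3/2})$. Hölder continuity with $\gamma>1/3$ gives $X(t-h)-X(t-h_k)=o(\sqrt h)$ uniformly in $t$. Hence (1) holds for intervals with rational endpoints, and then for all intervals by monotonicity.

For (ii), let $\pi$ be the measure with mass $K(0)$ at zero and density $K'$ on $(0,\infty)$. Its total mass is zero, and $X_{K,\omega}(t)=\int X(t-v/\omega)\,\pi(dv)$. This gives the last two assertions. It also gives
$$X_{K,\omega}(t)^2=-\frac12\iint\big(X(t-v/\omega)-X(t-v'/\omega)\big)^2\pi(dv)\pi(dv').$$
By (1), $\omega$ times the integral over $I'$ of the squared increment is at most $C|v-v'|$, and it converges to $|v-v'|\int_{I'}\|\sigma\|^2$. Dominated convergence and the identity $-\frac12\iint|v-v'|\,\pi(dv)\pi(dv')=\|K\|_2^2$ give (2). ∎

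**Proof of Lemma III.1.** (i) We use an implicit Lyapunov function, as in [17]. Let $QG+G^\top Q=-I_{n+1}$ and $W=\operatorname{diag}(w_1,\dots,w_{n+1})$. For small $d$, the matrix $WQ+QW$ is positive definite. Every $z\ne0$ then has a unique representation $z=V^W\vartheta$ with $V>0$ and $\vartheta^\top Q\vartheta=1$. Along $z'=Az-g(z_1+\kappa)$,
$$V'=V^{1-d}\,\frac{2\vartheta^\top Q\,(A\vartheta-g(\vartheta_1+\kappa/V))}{\vartheta^\top(WQ+QW)\vartheta}.$$
As $d\to0$, we have $g(v)\to av$ locally uniformly. So there is $R_0$, independent of small $d$, such that the numerator is at most $-c$ whenever $V\ge R_0|\kappa|$.

Taking $\kappa=0$ settles (6a). Averaging over $|\kappa|\le1$ shows that solutions of (6b) enter $\{V\le R_0\}$ and stay there. This set lies in a ball independent of $d$, on which $\bar g'\to a$ uniformly. For small $d$, the function $z^\top Qz$ is therefore a strict Lyapunov function for (6b) on that ball.

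(ii) We choose the gains sequentially, in the spirit of [5]. Put $a_i=k_1\cdots k_i$, $a_0=1$ and $\vartheta_i=\phi_i/a_{i-1}$. The systems (6b), (6a) and $\phi'=G\phi$ all take the form
$$\vartheta_i'=k_i(\vartheta_{i+1}-f_i(\vartheta_1)),\qquad\vartheta_{n+2}=0.$$
We show that they are globally asymptotically stable whenever all ratios $k_i/k_{i+1}$ are large. Consider (6b), where $f_i=\psi_{w_{i+1}}$ and $f_0(v)=v$. The other two cases are the same, with $1+\lambda$ replaced by $\lambda$ or by $1$.

For $\lambda>0$ we have $f_i(\lambda)\asymp\lambda(1+\lambda)^{-id}$. For $i\le n$ we also have $f_i'(\lambda)\asymp(1+\lambda)^{-id}$. The functions $f_i^\lambda(v)=f_i(\lambda v)/f_i(\lambda)$ tend to $v$ as $\lambda\to0$, and to $\langle v\rangle^{w_{i+1}}$ as $\lambda\to\infty$. For $i\le n$, they and their inverses are thus uniformly bounded and equicontinuous on compact sets. By concavity, $|f^\lambda_{n+1}(v)|$ lies between $\min\{|v|,1\}$ and $\max\{|v|,1\}$.

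Put $q_i=\vartheta_i-f_{i-1}(f_i^{-1}(\vartheta_{i+1}))$ for $i\le n$, and $q_{n+1}=\vartheta_{n+1}$. For $\varepsilon_i\in(0,1]$, the function
$$V=\max_i f_{i-1}^{-1}(|q_i|/\varepsilon_i)$$
is positive definite and proper. At a point where $V=\lambda>0$, set $p_i=f_{i-1}^{-1}(\vartheta_i)/\lambda$ and $p_{n+2}=0$. Then
$$|f_{i-1}^\lambda(p_i)-f_{i-1}^\lambda(p_{i+1})|=|q_i|/f_{i-1}(\lambda)\le\varepsilon_i,$$
so the $p_i$ are uniformly bounded.

Suppose that $i$ attains the maximum. Then $p_i-p_{i+1}$ has the sign of $q_i$ and modulus at least some $2c_i>0$ depending only on $\varepsilon_i$. Choose $\varepsilon_{n+1},\dots,\varepsilon_1$, in this order, so that $|p_1-p_i|\le c_i$ for every $i$. It follows that
$$\vartheta_i'=k_if_i(\lambda)\big(f_i^\lambda(p_{i+1})-f_i^\lambda(p_1)\big)$$
has the sign opposite to $q_i$ and modulus at least $ck_if_i(\lambda)$. For $i\le n$, the other term of $q_i'$ has modulus at most
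$$C(1+\lambda)^dk_{i+1}f_{i+1}(\lambda)\le Ck_{i+1}f_i(\lambda).$$
If the ratios $k_i/k_{i+1}$ are large, $V$ therefore decreases at a rate bounded away from zero on compact sets not containing the origin. ∎

## APPENDIX B: Proof of Theorem III.1

From now on, fix a sample path for which the conclusions of Lemma II.1 and (A2) hold. All arguments are deterministic. Put
$$\varrho=\delta/2,\qquad L=r^{1-nd}=\omega\varrho^d,\qquad m=\varrho\omega^n,\qquad\beta=\omega\sqrt\delta.$$
We work in the fast time $s=\omega t$, and evaluate functions of $t$ at $s/\omega$. Define
$$z_i=\frac{\tilde x_i}{\varrho\omega^{i-1}},\qquad\kappa=\frac{\bar y-y}\varrho,\qquad\xi=\frac Xm.$$
The injections in (4) are $a_iL^i\langle\bar y-\hat x_1\rangle^{w_{i+1}}$. Hence
$$dz=(Az-g(z_1+\kappa))\,ds+\mathbf e_{n+1}d\xi,\qquad E_i=\varrho^2\omega^{2i-3}\int_{\omega I}z_i^2ds.\tag{12}$$
By (5), $|\kappa|\le C$ for $t\le T+2$.

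**Lemma B.1.** *Let $\varrho\to0$ and $\omega\ge(2\varrho)^{-\gamma_0}$. Suppose that $\kappa$ is any uniformly bounded measurable function. Then $z$ is uniformly bounded on $\omega[T_0/2,T+1]$, and the oscillation of $\xi$ on subintervals of bounded length tends to zero uniformly.*

*Proof.* Choose $\gamma<1/2$ with $\gamma_0(n+\gamma)>1$. Then $m\omega^\gamma\to\infty$. By Hölder continuity, the oscillation of $\xi$ over length $\ell$ is $o(1)\ell^\gamma$.

Let $\|z\|_w=\max_i|z_i|^{1/w_i}$. There are $\ell,\eta_0,C_1>0$ with the following property. If $\|z(0)\|_w\le1$, and $|\kappa|\le\eta_0$ and $\operatorname{osc}\xi\le\eta_0$ on $[0,\ell]$, then $\|z\|_w\le C_1$ on $[0,\ell]$ and $\|z(\ell)\|_w\le1/2$. Indeed, choose $\ell$ so that solutions of (6a) from the unit ball satisfy $\|\phi(\ell)\|_w\le1/4$. The functions $z-\mathbf e_{n+1}(\xi-\xi(0))$ are uniformly bounded and Lipschitz, by linear growth. As $\eta_0\to0$, all their limits solve (6a).

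Now dilate $z_i$ by $\lambda^{w_i}$, time by $\lambda^d$, $\kappa$ by $\lambda$, and $\xi$ by $\lambda^{w_{n+1}}$. This preserves (12). Since $d\gamma\le w_{n+1}$, the conditions on $\kappa$ and $\xi$ hold for all $\lambda\ge\lambda_0$ and small $\varrho$, with $\lambda_0\geq1$ fixed. Thus a bound $\|z\|_w\le\lambda$ is halved in time $\ell\lambda^d$, with overshoot at most $C_1\lambda$.

Because $\gamma_0>d$, we have $L\ge1$ for small $\varrho$, and so $\|z(0)\|_w\le C/\varrho$. The level $\lambda_0$ is reached in time $O(\varrho^{-d}\log(1/\varrho))=o(\omega)$. From then on, $\|z\|_w\le C_1\lambda_0$. ∎

Choose a compact neighborhood $I^+\subset(T_0/2,T+1)$ of $I$ on which $\dot y$ has no further zeros. Put
$$D(t)=\min\{1,\operatorname{dist}(t,Z)\},\qquad D_\delta=\max\{D,\sqrt\delta\},\qquad\mu=\Lambda\operatorname{sign}\dot y.$$
By (A2), $|\dot y|\asymp D$ on a neighborhood of $I^+$.

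**Lemma B.2.** *Let $0\le\alpha\le1$, and let $z_1(s)$ be bounded and Lipschitz, uniformly in $\delta$. For small $\delta$, almost everywhere on $\omega I^+$,*
$$\langle z_1+\kappa\rangle^\alpha=\Lambda^\alpha\psi_\alpha\Big(\frac{z_1-\mu}\Lambda\Big)+P'+q,$$
*where $P$ is absolutely continuous and*
$$|P|\le C\frac{\omega\delta}{D_\delta},\qquad|q|\le C\Big(\frac{\omega\delta}{D_\delta}+\frac\delta{D_\delta^2}\Big),\qquad\|P\|_2^2+\|q\|_2^2\le C(\beta+\beta^3).\tag{13}$$

*Proof.* Consider an inter-event interval of length $\ell_k$ that meets $I^+$. The oscillation of $y$ on it is $O(\delta)$. Since $y$ has a bounded number of monotone pieces near $I^+$, we get $\int D\,dt\le C\delta$ over the interval, and hence $\ell_k\le C\sqrt\delta$.

Call the interval *regular* if $D\ge\sqrt\delta$ throughout it. All other intervals lie within $C\sqrt\delta$ of $Z$. On a regular interval, $y$ is monotone, $D$ varies by a bounded factor, and $\ell_k\le C\delta/D$. By (5),
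$$|y(t_{k+1})-y(t_k)|=\max\{\delta,\,|y(t_k+\epsilon\delta)-y(t_k)|\}=\delta\big(\Lambda(t_k)+O(\delta)\big).\tag{14}$$
Also, $y$ differs from its chord by $O(\ell_k^2)$. Consequently,
$$z_1+\kappa=z_1(\omega t_k)-2\mu(t_k)\frac{t-t_k}{\ell_k}+O(\eta_k),\qquad\eta_k=\frac{\omega\delta}{D(t_k)}+\frac\delta{D(t_k)^2}.$$
By monotonicity, the mean of $\langle z_1+\kappa\rangle^\alpha$ over the interval lies between the two numbers
$$\Lambda(t_k)^\alpha\,\psi_\alpha\Big(\frac{z_1(\omega t_k)-\mu(t_k)\pm C\eta_k}{\Lambda(t_k)}\Big).$$
This also holds for $\alpha=0$, since each comparison ramp vanishes at no more than one point.

Let $\rho=\langle z_1+\kappa\rangle^\alpha-\Lambda^\alpha\psi_\alpha((z_1-\mu)/\Lambda)$. The functions $\psi_\alpha$ and $\Lambda$ are Lipschitz, so the mean of $\rho$ over the interval is $O(\eta_k)$. Define $q$ to be this mean, and put $P(s)=\int_{\omega t_k}^s(\rho-q)$. Then $P$ vanishes at both ends, and $|P|\le C\omega\ell_k$. On the intervals that are not regular, put $P=0$ and $q=\rho=O(1)$.

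This proves the pointwise bounds. The last bound follows from $\int D_\delta^{-2}dt\le C\delta^{-1/2}$ and $\int D_\delta^{-4}dt\le C\delta^{-3/2}$. ∎

We now prove the theorem, assuming throughout that $\beta$ is bounded.

**Step 1: the dithered equation.** By Lemma B.1 and (12), $z$ is bounded and $z_1$ is Lipschitz. Put $\zeta=z-\mu\mathbf e_1$ and $\bar g_i^\Lambda(v)=\Lambda^{w_{i+1}}\bar g_i(v/\Lambda)$. Applying Lemma B.2 to each component of $g$ gives, between turning points,
$$d\zeta=(A\zeta-\bar g^\Lambda(\zeta_1))\,ds-dP-q\,ds+\mathbf e_{n+1}d\xi.\tag{15}$$
We have absorbed $\mu'\mathbf e_1$ into $q$, which adds $O(1/\omega)$ to the bounds on $|q|$ and $\|q\|_2^2$. At a turning point, $\zeta_1$ jumps by $\pm2$.

For constant $\Lambda$, the unforced system (15) is a dilation of (6b). Given $\eta>0$, there is therefore a time $\ell$ at which all its solutions from the relevant bounded set have norm at most $\eta/3$, uniformly over the range of $\Lambda$. At distance at least $M$ from $\omega Z$, (13) gives $|P|+|q|\le C/M+o(1)$. The oscillations of $\xi$ and $\Lambda$ over length $\ell$ tend to zero. Gronwall's inequality on $[s-\ell,s]$ thus yields $M=M(\eta)\ge1/\eta$ such that, for small $\delta$,
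$$|\zeta(s)|+|P(s)|\le\eta\qquad\text{if }s\in\omega I\text{ and }\operatorname{dist}(s,\omega Z)\ge M.\tag{16}$$
In particular, $\zeta(\omega t)\to0$ and $P(\omega t)\to0$ for each fixed $t\in I\setminus Z$.

**Step 2: near the turning points.** Suppose that $\beta\to0$. Then $\sup|P|\to0$ and $\|q\|_2\to0$, so the same Gronwall argument works up to a turning point $t_*$. It gives $\zeta(\omega t_*+\cdot)\to0$ uniformly on $[-M,0)$.

We have $\Lambda=1$ near $t_*$, and $\bar g$ is odd. After the jump, Gronwall's inequality therefore gives $\zeta(\omega t_*+\cdot)\to\pm\phi$ uniformly on $(0,M]$. The $M$-neighborhood of $\omega Z$ thus contributes
$$|Z|\int_0^M\phi_i^2ds+o(1)\tag{17}$$
to $\int z_i^2ds$, for $i\ge2$. If $\beta$ is only bounded, it contributes $O(M)$.

**Step 3: away from the turning points.** Fix a small $\eta$. Partition $I$ into finitely many intervals $I_p$ on which $\Lambda$ varies by at most $\eta$, including the points of $Z$ among the endpoints. Let $U_p$ be $\omega I_p$ with the $M$-neighborhood of $\omega Z$ removed. Let $\Lambda_p$ be a value of $\Lambda$ on $I_p$, and put
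$$G_p=A-(a_i\Lambda_p^{-id})_i\,\mathbf e_1^\top=\Lambda_p^{-d}R_pGR_p^{-1},\qquad R_p=\operatorname{diag}(\Lambda_p^{-(i-1)d}).$$
These matrices are uniformly exponentially stable. By (16), on $U_p$,
$$A\zeta-\bar g^\Lambda(\zeta_1)=G_p\zeta+O(\eta|\zeta|).$$

Let $\Xi^p(s)=\int_0^se^{G_p(s-v)}\mathbf e_{n+1}d\xi(v)$. Lemma II.1 gives $\Xi^p\to0$ uniformly, and
$$m^2\int_{U_p}(\Xi^p_i)^2ds\to\Gamma_i\Lambda_p^{(2n+3-2i)d}\int_{I_p}\|\sigma\|^2dt.\tag{18}$$
The removed neighborhoods do not affect this limit, because in real time they shrink to points.

The function $\Upsilon=\zeta-\Xi^p+P$ satisfies
$$\Upsilon'=G_p\Upsilon-G_pP-q+O(\eta|\zeta|)\qquad\text{on }U_p.$$
At the left endpoint of $U_p$, its value is $o(1)$, except for at most $|Z|$ indices where it is at most $\eta+o(1)$. Apply variation of constants and Young's convolution inequality. Then use $|\zeta|\le|\zeta-\Xi^p|+|\Xi^p|$ to absorb the last term. Summing over $p$, we obtain
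$$\sum_p\|\zeta-\Xi^p\|_{L^2(U_p)}^2\le C\big(\eta^2(1+m^{-2})+\beta+\beta^3\big)+o(1).\tag{19}$$
Here $C$ does not depend on $\eta$, $M$ or the partition.

For bounded $\beta$, (18), (19) and Step 2 give $\int_{\omega I}z_i^2ds\le C(1+m^{-2})$ for $i\ge2$. If $\beta\to0$, combine (17)–(19), and let first $\delta\to0$ and then $\eta\to0$. This gives
$$\int_{\omega I}z_i^2ds=m^{-2}\Gamma_iS_i+4|Z|J_i+o(1+m^{-2}).$$
Substitution into (12) proves (8) and (9). ∎

## APPENDIX C: Proof of Theorem III.2

**The number of events.** By (14), each regular interval contributes $\delta(1+o(1))$ to $\int|\dot y|/\Lambda\,dt$, uniformly in the interval. The remaining intervals lie in a set on which $y$ has total variation $O(\delta)$. Each of them uses at least $\delta$ of this variation, so their number is bounded. The limit of $\delta N_\delta$ follows.

**Upper bounds.** Fix
$$\frac2{2n+1}<\gamma_0<\frac{2n+1}{2n(n+1)}.$$
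This interval is nonempty and lies below $1/n$. For $\delta=\theta r^{-n}$, we have $\omega^n\delta=2(\theta/2)^{1-nd}$, which takes every positive value as $\theta$ varies. Since $\omega\asymp\delta^{-1/n}$, the quantity $\beta$ is bounded, and (9) gives $E_{n+1}=O(\delta^{1/n})$.

For $n\ge3$ we have $\beta\to0$, so (8) applies. Elementary minimization gives
$$\min_{\omega>0}\big(\Gamma S\omega^{-1}+|Z|J\delta^2\omega^{2n-1}\big)=C_*\delta^{1/n},\tag{20}$$
attained at a constant multiple of $\delta^{-1/n}$. Hence $\limsup\delta^{-1/n}\mathcal E(\delta)\le C_*$ for $n\ge3$.

**Lower bounds in (i) and (ii).** Take any sequence of thresholds tending to zero, with any gains. After passing to a subsequence, one of three cases holds.

*Case 1: $\omega<\delta^{-\gamma_0}$.* We first show that
$$\sup_I|\dot{\hat x}_{n+1}|=o(\delta^{-1/(2n)}).\tag{21}$$
If $L$ is bounded, linear growth in (4) bounds $\hat x$ and its derivative. Otherwise, we may assume that $L\to\infty$. Define $\bar\varrho$ by $L=\bar\varrho^{\,d-\gamma_0}$, and put $\bar\omega=\bar\varrho^{-\gamma_0}$. Then $\bar\varrho\to0$, $\bar\varrho\ge\varrho$, and $L=\bar\omega\bar\varrho^{\,d}$. Normalize the same observer with $(\bar\varrho,\bar\omega)$ in place of $(\varrho,\omega)$. The new $\kappa$ is still bounded, so Lemma B.1 gives
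$$|\dot{\hat x}_{n+1}|\le C\bar\varrho\,\bar\omega^{n+1}\le C\delta^{1-(n+1)\gamma_0}.$$
Here we used $(n+1)\gamma_0>1$. The upper restriction on $\gamma_0$ now gives (21).

Let $h=M\delta^{1/n}$, with $M$ arbitrary. By (21), increments of $\hat x_{n+1}$ over time $h$ are $o(\sqrt h)$. Therefore (1) gives
$$2\sqrt{E_{n+1}}\ge\|X(\cdot)-X(\cdot-h)\|_{L^2[T_0+h,T]}-o(\sqrt h)=(\sqrt\Sigma+o(1))\sqrt h.$$
Since $M$ is arbitrary, $\delta^{-1/n}E_{n+1}\to\infty$.

*Case 2: $\omega\ge\delta^{-\gamma_0}$ and $\beta\to0$.* By (8) and (20), $\liminf\delta^{-1/n}E_{n+1}\ge C_*>0$.

*Case 3: $\beta\ge\beta_0>0$.* Lemma B.1 applies, because $\gamma_0<1/2$. Choose an event $t_k$ within $C\sqrt\delta$ of a turning point. On the two adjacent inter-event intervals, $|\dot y|\le C\sqrt\delta$, so both have length at least $c\sqrt\delta$.

Shift the fast time so that this event occurs at $s=0$. For some fixed $\ell>0$, the function $\kappa$ is $C/\beta_0$-Lipschitz on each half of $[-\ell,\ell]$. Its jump at zero has modulus at least $2$. The functions $z$ are bounded and equicontinuous there.

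Suppose that $\int_{-\ell}^\ell z_{n+1}^2ds\to0$ along a subsequence. By the Arzelà–Ascoli theorem, we may assume that $z$ and both halves of $\kappa$ converge uniformly, with $z_{n+1}\to0$. The last equation of (12) shows that the integral of $\langle z_1+\kappa\rangle^{w_{n+2}}$ over every subinterval tends to zero. Hence the limit of $z_1+\kappa$ vanishes on both open halves. This is impossible, since the limit of $z_1$ is continuous and that of $\kappa$ jumps.

It follows that
$$E_{n+1}\ge c\,\delta^2\omega^{2n-1}\ge c\,\delta^{5/2-n}.$$
For $n=2$, this is $c\,\delta^{1/2}$. For $n\ge3$, it tends to infinity. The three cases prove (i) and (ii).

**Proof of (iii).** Write $\partial_t=d/dt$ and $\Pi(v)=v^n+l_1v^{n-1}+\dots+l_n$. The error equations give, in the sense of distributions,
$$\Pi(\partial_t)(\bar y-\hat x_1)=\tilde x_{n+1}+\partial_t^n(\bar y-y),\qquad l_{n+1}(\bar y-\hat x_1)=\partial_t(X-\tilde x_{n+1}).$$
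Use the normalization of Appendix B with $\omega=\theta\delta^{-1/n}$, now unrelated to the gains. The constant $\theta$ is chosen below, and $m=\theta^n/2$. Eliminating $\bar y-\hat x_1$ gives
$$(\partial_sQ(\partial_s)+q_0)\,z_{n+1}=Q(\partial_s)\partial_s\xi-q_0\,\partial_s^n\kappa.\tag{22}$$
Here $Q$ is a nonzero polynomial of degree $n$. We normalize so that $|Q|^2+q_0^2=1$, where $|Q|$ is the Euclidean norm of its coefficients.

Convolve (22) with a fixed nonzero $\varphi\in C_c^\infty(0,1)$, and call the result $F$. On $U=[\omega T_0+1,\omega T]$, the left side gives
$$\|F\|_{L^2(U)}\le C\|z_{n+1}\|_{L^2(\omega I)}.$$
The right side gives $F=F_1-q_0F_2$, where $F_1=(Q(\partial_s)\varphi)*d\xi$ and $F_2=\varphi^{(n)}*\kappa$.

The derivatives of $\varphi$ are linearly independent. By Lemma II.1 and polarization in their finite-dimensional span,
$$\|F_1\|_{L^2(U)}\ge c|Q|-o(1),\qquad\sup_U|F_1|\to0,$$
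uniformly for $|Q|\le1$. Lemma B.2 with $\alpha=1$ and $z_1=0$ gives $\kappa=-\mu+P'+q$. Therefore
$$F_2=\sum_{t_*\in Z}\pm2\varphi^{(n-1)}(\cdot-\omega t_*)+F_3,\qquad\|F_3\|_{L^2(U)}^2\le C(\beta+\beta^3+\omega^{-1}).$$
Since $\beta\le\theta$ for $\delta\le1$, we can fix $\theta$ so small that $\|F_3\|_{L^2(U)}\le\|\varphi^{(n-1)}\|_2$ for small $\delta$.

Restricting to the unit interval after one turning point gives $\|F\|_{L^2(U)}\ge c|q_0|-o(1)$. On all of $U$, we also have $\|F\|_{L^2(U)}\ge c|Q|-C|q_0|-o(1)$. Together these bound $\|F\|_{L^2(U)}$ below, uniformly in the gains and the initial state. Hence
$$E_{n+1}=m^2\omega^{-1}\|z_{n+1}\|_{L^2(\omega I)}^2\ge c\,\delta^{1/n}.\qquad∎$$

## APPENDIX D: Proof of Theorem III.3

Put $K(s)=(e^{Gs}\mathbf e_{n+1})_{n+1}$ and $H(s)=(e^{Gs}a)_{n+1}$. By variation of constants, on $I$,
$$\tilde x_{n+1}=X_{K,r}-\mathcal H(\bar y-y)+O(e^{-cr}),\qquad\mathcal Hf(t)=r^{n+1}\int_0^tH(r(t-t'))f(t')\,dt'.$$
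The Laplace transform of $H$ is $a_{n+1}v^n/\det(vI_{n+1}-G)$. Thus $H(0)=a_{n+1}$, and $\int_0^\infty s^jH(s)\,ds=0$ for $j<n$. We use three estimates, each uniform on $I$.

1. For bounded $f$, we have $|\mathcal Hf|\le Cr^n\sup|f|$.
2. For fixed $f\in C^{n-j}$, Taylor's formula and the vanishing moments give $\mathcal Hf=O(r^j)$.
3. Let $\chi$ be bounded and $1$-periodic with mean zero, and let $\chi_1$ be its primitive with mean zero. For fixed $f\in C^1$,
$$\mathcal H[\chi(\cdot/\tau)f](t)=a_{n+1}\tau r^{n+1}\chi_1(t/\tau)f(t)+O(\tau r^n+\tau^2r^{n+2}).$$

For the third estimate, integrate by parts once. The boundary term at $t$ is the main term. The term containing $f'$ is $O(\tau r^n)$. A second integration by parts shows that the term containing $H'$ is $O(\tau^2r^{n+2})$.

Let $\{\cdot\}$ denote the fractional part. Since $y\in C^n$,
$$\bar y(t)-y(t)=\sum_{j=1}^{n-1}\frac{(-\tau)^j}{j!}\{t/\tau\}^jy^{(j)}(t)+O(\tau^n).$$
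Split each $\{\cdot\}^j$ into its mean and a part with mean zero, and apply the three estimates. With $B(v)=\frac12(\{v\}^2-\{v\}+\frac16)$, this gives
$$-\mathcal H(\bar y-y)(t)=a_{n+1}\tau^2r^{n+1}B(t/\tau)\dot y(t)+O(r\tau+\tau^2r^n+\tau^3r^{n+2}).$$
Our tuning has $\tau^2r^{n+1}=\theta^{n+3/2}r^{-1/2}$ and, since $n\ge2$, $r\tau=O(r^{-3/4})$. The remainder is therefore $o(r^{-1/2})$, and
$$\sqrt r\,\tilde x_{n+1}(t)=\sqrt r\,X_{K,r}(t)+a_{n+1}\theta^{n+3/2}B(t/\tau)\dot y(t)+o(1).$$

By (2), the squared $L^2(I)$ norm of the first term tends to $\Gamma\Sigma$. Since $\int_0^1B^2=1/720$, that of the second tends to the last term of (11).

Finally, $B$ has mean zero, and $X_{K,r}\dot y$ is uniformly bounded and $\gamma$-Hölder. Summing over periods shows that the cross term is $O(\sqrt r\,\tau^\gamma)$. This tends to zero for $2/7<\gamma<1/2$, which proves (11). ∎
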